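# Stationary Points of Sampled Second Order Dominance Problems with Definable Shortfall: a Sharp Smoothness Threshold for Convergence at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Xu proved exponential convergence of stationary points in sample average approximation (SAA) of programs with second order stochastic dominance constraints. They require bounded multipliers, which they obtain from a constraint qualification. We determine when this requirement can be removed by relaxing the constraints with a generic scalar tolerance. We assume a compact convex definable decision set in $\mathbb R^n$, bounded randomness, $C^2$ cost and profit, and a profit whose expected shortfall is $C^1$ and definable. If the benchmark has a $C^{k-2}$ density near the interval of thresholds, $k\ge2$, then the tolerances at which the qualification fails have zero Hausdorff measure of dimension $\lceil n/2\rceil/k$. Hence for $n\le 2k$ the SAA stationary points converge exponentially at almost every tolerance. The bound on $n$ is sharp for every $k$. For $n\ge 2k+1$ we construct such a problem, with linear cost and polynomial profit, in which convergence fails at *every* small positive tolerance: with probability one, infinitely many SAA problems have a stationary local minimizer bounded away from all true stationary points.

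**Key words.** Second order dominance, sample average approximation, constraint qualification, Morse–Sard theorem

**AMS subject classification:** 90C15, 90C31, 90C34, 58K05

## 1 Introduction

We study the following family of stochastic programs, indexed by a tolerance $\epsilon\in\mathbb R$:

$$\begin{array}{ll}\min\limits_{z\in Z_0} & h(z):=\mathbb E[H(z,\xi)]\\ \text{s.t.} & f(z,\eta):=A(z,\eta)-B(\eta)\le\epsilon,\quad\forall\eta\in[a,b].\end{array}\tag{1.1}$$

Here $Z_0\subset\mathbb R^n$, $\xi$ is a random vector, and

$$A(z,\eta):=\mathbb E[(\eta-G(z,\xi))_+],\qquad B(\eta):=\mathbb E[(\eta-Y(\xi))_+]$$

are the expected shortfalls of a profit $G$ and a benchmark $Y$. For $\epsilon=0$ this is the second order dominance model of Dentcheva and Ruszczyński [6]. Tolerances of this kind are used by Hu, Homem-de-Mello and Mehrotra [9] in their analysis of sampled optimal solutions. Replacing the expectations by averages over an i.i.d. sample $\xi^1,\dots,\xi^N$ gives the SAA problem

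$$\min_{z\in Z_0}\ h_N(z)\quad\text{s.t.}\quad f_N(z,\eta)\le\epsilon,\quad\forall\eta\in[a,b].\tag{1.2}$$

Sun and Xu [13] showed that, for $\epsilon=0$, stationary points of (1.2) converge to those of (1.1) with probability one (w.p.1) and at an exponential rate. They assume that the SAA multipliers stay bounded, and they derive this from the no nonzero abnormal multipliers constraint qualification (NNAMCQ). For a nonconvex problem this is hard to verify, because it concerns unknown limit points and an unknown distribution. It is therefore natural to ask whether their conclusions hold without it for almost every $\epsilon$.

Two results suggest a positive answer. Bolte, Hochart and Pauwels [2] proved that finitely many differentiable definable constraints are qualified at all but finitely many tolerances. Barbet, Dambrine, Daniilidis and Rifford [1] proved a Sard theorem for extrema of smooth families and applied it to semi-infinite programs. For a one-dimensional index set, their theorem asks for $2n+1$ derivatives of the constraint function.

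On the negative side, Tian and Royset [14] showed that subdifferentials need not obey a uniform law of large numbers. Wang, Díaz and Jiang [15] showed that sampled local minimizers can accumulate at true saddle points. Neither phenomenon prevents the limits from being stationary.

We exploit a feature of dominance constraints: the benchmark enters only through a function $B$ of one variable. We take the profit side to be definable (Assumption 2.1) and ask only that $B$ be of class $C^k$, $k\ge2$. In this class the question has an exact answer.

- If $n\le2k$, then NNAMCQ and exponential convergence hold at almost every tolerance (Theorems 3.1 and 3.2). The benchmark term thus needs $\max(2,\lceil n/2\rceil)$ derivatives. This compares with $2n+1$ in [1], where no definability is assumed, and with $n$ in the classical Morse–Sard theorem.
- If $n\ge2k+1$, then convergence can fail at every tolerance in an interval $(0,\epsilon_0)$, both in probability and almost surely (Theorem 4.1). This happens with $H$ linear, $G$ polynomial, $\xi$ uniform on $[0,1]$, and a Slater point.

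For benchmarks with a continuous density, the conclusion therefore holds up to dimension four and fails in dimension five.

Section 2 contains the optimality conditions and some technical lemmas. Section 3 proves the positive results, Section 4 constructs the example, and Section 5 concludes.

## 2 Optimality conditions and technical tools

### 2.1 Notation and preliminaries

We write $\mathbb D(D_1,D_2):=\sup_{z\in D_1}d(z,D_2)$, with $d(z,\emptyset)=\infty$ and $\mathbb D(\emptyset,\cdot)=0$. The normal cone is $\mathcal N_{Z_0}$, the Clarke subdifferential in $z$ is $\partial_z$, and $\mathcal H^s$ is $s$-dimensional Hausdorff measure. Probabilities are outer probabilities where necessary.

*Definable* refers to a fixed o-minimal expansion of the real field. We use three standard facts [7], valid for any prescribed finite order of smoothness:

- There is a smooth cell decomposition compatible with finitely many definable sets, on whose cells finitely many definable functions are smooth.
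- Definable surjections have definable sections.
- A definable set has a finite partition into smooth definable manifolds on which finitely many given definable maps have constant rank.

**Assumption 2.1** *The set $Z_0$ is compact, convex and definable. The support of $\xi$ is compact, $Y$ is continuous, and $G,H$ are $C^2$. On an open neighborhood of $Z_0\times[a,b]$, the function $A$ is $C^1$ and definable.*

**Assumption 2.2** *For an integer $k\ge2$, the function $B$ is $C^k$ near $[a,b]$. Equivalently, $Y(\xi)$ has a $C^{k-2}$ density there.*

The function $A$ is $C^1$ whenever the variables $G(z,\xi)$ have no atoms. By [4], it is definable when $G$ is polynomial and $\xi$ has a globally subanalytic density, such as a uniform or Gaussian density restricted to a polytope. A similar hypothesis is used in [3]. No definability is required of $Y$.

### 2.2 True and SAA problems

Following [13], we call $z\in Z_0$ a *stationary point* of (1.1) if some finite positive measure $\mu$ on $[a,b]$ satisfies

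$$\begin{cases}0\in\nabla h(z)+\int_a^b\partial_zf(z,\eta)\,\mu(d\eta)+\mathcal N_{Z_0}(z),\\ f(z,\eta)\le\epsilon,\quad\forall\eta\in[a,b],\\ \int_a^b(f(z,\eta)-\epsilon)\,\mu(d\eta)=0.\end{cases}\tag{2.1}$$

Let $Z^*(\epsilon)$ be the set of these points, and let $Z_N(\epsilon)$ be the corresponding set for $h_N,f_N$. Let $\mathcal E$ be the set of tolerances at which NNAMCQ fails somewhere. That is, $\epsilon\in\mathcal E$ if (2.1) with $\nabla h(z)$ deleted holds for some $z\in Z_0$ and some $\mu\ne0$.

### 2.3 A decomposition with parameters

The first lemma is a variant of A. P. Morse's decomposition [11]. The use of parameters goes back to Moreira [10]. We prove the form we need.

For a set $S$, let $\mathcal I_l(S)$ denote the $C^l$ functions that are defined on an open neighborhood of $S$ and vanish on $S$.

**Lemma 2.1** *Let $k\ge0$ and $S\subset\mathbb R^e\times\mathbb R^D$, with points written $(w,p)$. Then $S$ is a countable union of sets $T$ with the following property. There is a $C^1$ map $\psi(w,y)\in\mathbb R^D$, defined on an open set and having $y$ as a subvector, such that every point of $T$ has the form $(w,\psi(w,y_0))$. At each such point,*

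$$g(w,\psi(w,y))=o(|y-y_0|^l)\quad\text{as }y\to y_0,\qquad\text{for all } g\in\mathcal I_l(S),\ 0\le l\le k.$$

**Proof.** We use induction on $D+k$. If $D=0$ or $k=0$, take $\psi(w,y)=y$. Otherwise let $S'$ consist of the points of $S$ at which $\nabla_pg=0$ for every $g\in\mathcal I_k(S)$.

Apply the case $(D,k-1)$ to $S'$. This gives the estimate for $l<k$. If $g\in\mathcal I_k(S)$, the components of $\nabla_pg$ belong to $\mathcal I_{k-1}(S')$. Integration along $[y_0,y]$ then gives the estimate for $l=k$.

Near a point of $S\setminus S'$, the implicit function theorem places $S$ in a $C^k$ graph that expresses one coordinate of $p$ through $w$ and the other coordinates. Restriction to this graph preserves the class $C^l$ for $l\le k$. Apply the case $(D-1,k)$ to the projection of this part of $S$, and compose the resulting maps with the graph. Countably many such neighborhoods cover $S\setminus S'$. ■

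Given points $p,\tilde p$ and a function $Q$, we write $\Delta Q:=Q(\tilde p)-Q(p)$ and $r:=|\tilde p-p|$.

**Lemma 2.2** *Let $k\ge2$, let $P\subset\mathbb R^D$ be open, let $S\subset P$, and let $w:P\to\mathbb R^e$ be $C^k$, with $e=0$ allowed. Consider finitely many one-forms of the types*

$$\omega_j=dg_j-t_j\,d\eta_j,\qquad\theta_j=dt_j-s_j\,d\eta_j,$$

*where $\eta_j\in C^k$, $g_j\in\mathcal I_k(S)$, $t_j\in\mathcal I_{k-1}(S)$ and $s_j\in\mathcal I_{k-2}(S)$. Then $S$ is a countable union of sets $T$ with the following property. Let $p\in T$, and suppose that near $p$*

$$dQ=\sum c_i\,dw_i+\sum c'_j\omega_j+\sum c''_j\theta_j$$

*with $C^1$ coefficients. Put $\delta:=|\Delta w|_\infty$. Then, as $\tilde p\to p$ in $T$,*

$$\Delta Q=\sum c_i(\tilde p)\Delta w_i+o(r^k)+O(\delta^2)+\big(|c''(\tilde p)|+r\big)\,o(r^{k-1}+\delta).\tag{2.2}$$

*The estimate is uniform over families of functions $Q$ whose coefficients are bounded in $C^1$ on a fixed neighborhood of $p$.*

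**Proof.** Apply Lemma 2.1 to $\{(w(p),p):p\in S\}$. Write $p=\psi(w(p),y)$ and $\tilde p=\psi(w(\tilde p),\tilde y)$, so that $|\tilde y-y|\le r$. Join $p$ to $\tilde p$ by first moving $y$ linearly to $\tilde y$, and then moving the parameter linearly from $w(p)$ to $w(\tilde p)$.

The first leg has length $O(r)$. On it,

$$g_j=o(r^k),\quad t_j=o(r^{k-1}),\quad s_j=o(r^{k-2}),\quad w-w(p)=o(r^k).$$

The last estimate comes from the function $(w',p')\mapsto w(p')-w'$, which vanishes on the set being decomposed.

The second leg has length $O(\delta)=O(r)$ and ends in $S$. On it, $g_j$ and $t_j$ are $O(\delta)$, $s_j=o(1)$, and $w-w(p)=O(\delta)$.

Since $g_j$ and $t_j$ vanish at both ends of the path, integration by parts gives, for any coefficient $c$,

$$\begin{aligned}\textstyle\int c\,dw_i&=c(\tilde p)\Delta w_i-\textstyle\int(w_i-w_i(p))\,dc=c(\tilde p)\Delta w_i+o(r^k)+O(\delta^2),\\ \textstyle\int c\,\omega_j&=-\textstyle\int g_j\,dc-\int c\,t_j\,d\eta_j=o(r^k)+O(\delta^2),\\ \textstyle\int c\,\theta_j&=-\textstyle\int t_j\,dc-\int c\,s_j\,d\eta_j=o(r^k)+O(\delta^2)+(|c(\tilde p)|+r)\,o(r^{k-1}+\delta).\end{aligned}$$

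Summing yields (2.2). ■

**Lemma 2.3** *Let $d\ge1$, $\mathcal H^d(T)<\infty$ and $v:T\to\mathbb R$. If $\Delta v=o(r^k)$ at every $p\in T$, then $\mathcal H^{d/k}(v(T))=0$.*

**Proof.** Fix $\kappa>0$. Let $T_i$ be the set of $p\in T$ such that $|\Delta v|\le\kappa r^k$ whenever $r\le1/i$. Covering $T_i$ by small sets shows that $\mathcal H^{d/k}(v(T_i))\le C\kappa^{d/k}\mathcal H^d(T)$. The sets $T_i$ increase to $T$, and Hausdorff outer measure is continuous along increasing unions. Let $i\to\infty$ and then $\kappa\to0$. ■

## 3 Exponential convergence at almost every tolerance

We begin by describing $\mathcal E$ with finitely many variables. Suppose that Assumptions 2.1 and 2.2 hold. Take a $C^{k+2}$ cell decomposition compatible with $Z_0\times[a,b]$, $Z_0\times\{a\}$ and $Z_0\times\{b\}$, such that $A$ and $\nabla A$ are $C^{k+2}$ on each cell of $Z_0\times[a,b]$.

A base cell $X\subset Z_0$ is identified with an open subset of $\mathbb R^{n'}$, where $n'\le n$. The cells above $X$ are graphs or open bands. We call $X\times\{a\}$ and $X\times\{b\}$ the *end cells*. For $x=(z,v)\in X\times\mathbb R$, put

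$$g(x,\eta):=f(z,\eta)-v,\qquad\omega(x,\eta):=d_xg(x,\eta)=d_zA(z,\eta)-dv\in(\mathbb R^{n'+1})^*.$$

Observe that $\omega$ is definable, although $g$ need not be.

Let NNAMCQ fail at $z\in X$ for the tolerance $v$. The cone $\mathcal N_{Z_0}(z)$ is orthogonal to the tangent space of $X$, so zero is a convex combination of the active differentials $d_zA(z,\eta)$. By Carathéodory's theorem we may choose these differentials affinely independent. Thus there are $\eta_1,\dots,\eta_m$, with $m\le n'+1$, such that the covectors $\omega_j:=\omega(x,\eta_j)$ satisfy

$$\omega_1,\dots,\omega_m\text{ are linearly independent},\qquad -dv=\sum_j\lambda_j\omega_j\ \text{ with }\lambda_j\ge0,\tag{3.1}$$

and

$$g(x,\cdot)\le0\text{ on }[a,b],\qquad g(x,\eta_j)=0,\quad j=1,\dots,m.\tag{3.2}$$

Fix $X$, $m$, and the cell containing each $(z,\eta_j)$. There are finitely many such choices. The points $\sigma=(x,\eta_1,\dots,\eta_m)$ belonging to one choice form a manifold $\mathcal M$. Let $W\subset\mathcal M$ be the definable set given by (3.1), and let $S\subset W$ be the subset given by (3.2). It suffices to estimate the size of $v(S)$.

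On $\mathcal M$ define $g_j:=g(x,\eta_j)$ and $t_j:=\partial_\eta g(x,\eta_j)$, except that $t_j:=0$ for an end cell. For a band, define also $s_j:=\partial^2_\eta g(x,\eta_j)$ and $\theta_j:=\partial_\eta\omega(x,\eta_j)$. The functions $g_j,t_j,s_j$ are of class $C^k,C^{k-1},C^{k-2}$ respectively. As forms on $\mathcal M$,

$$\omega_j=dg_j-t_j\,d\eta_j,\qquad\theta_j=dt_j-s_j\,d\eta_j.\tag{3.3}$$

By (3.2), $g_j=t_j=0$ on $S$.

We now prove two bounds. The first is effective when the multiplier has few atoms, and the second when it has many.

**Proposition 3.1** *$\mathcal H^{m/k}(v(S))=0$.*

**Proof.** Consider the definable map

$$\varrho(\sigma):=\big(\eta_j,\ A(z,\eta_j)-v,\ \partial_\eta A(z,\eta_j)\big)_{j=1}^m$$

on $W$, with the third entry omitted for end cells. Along any $C^1$ curve in a fiber of $\varrho$,

$$\omega_j=d(A(z,\eta_j)-v)-\partial_\eta A\,d\eta_j=0,$$

and hence $dv=0$ by (3.1). Each fiber is a finite union of connected cells, so $v$ takes finitely many values on it. The set $\{(\varrho(\sigma),v(\sigma)):\sigma\in W\}$ is therefore a finite union of definable graphs.

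By definable choice and cell decomposition, there are finitely many cells $P$ with smooth sections $\iota:P\to W$ of $\varrho$, such that every $\sigma\in W$ satisfies $v(\sigma)=v(\iota(\varrho(\sigma)))$ for one of them. Pull (3.1) and (3.3) back by $\iota$. The $\lambda_j$ are smooth by linear independence. The functions $g_j,t_j$ depend only on $\varrho$, so they vanish on $P\cap\varrho(S)$. Lemma 2.2, with $e=0$ and without the forms $\theta_j$, gives $\Delta(v\circ\iota)=o(r^k)$ on countably many pieces of $P\cap\varrho(S)$.

On $S$, the entries of $\varrho$ are $\eta_j,B(\eta_j),B'(\eta_j)$. Thus $\varrho(S)$ is a Lipschitz image of a bounded subset of $\mathbb R^m$, and Lemma 2.3 applies. ■

The second bound is more delicate. Where $s_j=0$, the threshold $\eta_j$ may move far while the decision hardly changes. We show that such a threshold either replaces one direction of the decision or has a negligible effect on $v$.

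**Proposition 3.2** *Let $d:=n'+1-m$. If $d\ge1$, then $\mathcal H^{d/k}(v(S))=0$. If $d=0$, then $v(S)$ is countable.*

**Proof.** *Step 1: stratification.* After splitting $S$ into finitely many parts, we may assume that the set $J$ of band indices with $s_j=0$ is the same throughout $S$. On $W$, let

$$\mathcal L:=\operatorname{span}\big(\{\omega_j:1\le j\le m\}\cup\{\theta_j:j\in J\}\big)\subset(\mathbb R^{n'+1})^*.$$

Partition $W$ definably so that, on each part, a basis of $\mathcal L$ is formed by all the $\omega_j$ together with the $\theta_j$ for $j$ in a fixed set $J_0\subset J$. Let $\pi$ be the projection that deletes the coordinates $\eta_j$ with $j\in J\setminus J_0$.

Refine the partition into smooth manifolds $\Sigma$ on which $\pi$ and every map $(\pi,\eta_j)$ have constant rank. Fix $\Sigma$. Let $F\subset J\setminus J_0$ consist of the indices for which $(\pi,\eta_j)$ has larger rank than $\pi$.

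It is enough to treat the part of $S\cap\Sigma$ in a small neighborhood of one of its points $\sigma^0=(x^0,\eta^0)$. We continue to call this part $S$. By the constant rank theorem, $\pi$ is locally a projection with connected fibers onto a manifold $P$, which we identify with a ball. The coordinates $x$ and $\eta_j$, $j\notin F$, are smooth functions on $P$.

Along a curve in a fiber, the only basis covectors of $\mathcal L$ that vary are the $\omega_j$ with $j\in F$. Their derivatives are multiples of $\theta_j\in\mathcal L$. Hence $\mathcal L$ is constant on fibers, and we write it as $\mathcal L(p)$.

For $j\in F$, the map $(\pi,\eta_j)$ is a submersion into $P\times\mathbb R$. After shrinking $P$, there are therefore intervals $I_j$ around $\eta_j^0$ such that

$$\omega(x(p),\eta)\in\mathcal L(p)\qquad\text{for all }p\in P,\ \eta\in I_j,\ j\in F.$$

Put $w_i:=g(x,\eta_i^0)$ for $i\in F$. Near $\pi(\sigma^0)$, the covectors

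$$d_xw_i\ \ (i\in F),\qquad\omega_j\ \ (j\notin F),\qquad\theta_j\ \ (j\in J_0)\tag{3.4}$$

form a basis of $\mathcal L(p)$ that depends only on $p$.

Shrink $P$ and the $I_j$ once more. The coefficients of $dv$ and of $\omega(x,\eta)$, $\eta\in I_j$, in the basis (3.4) are then bounded in $C^1(P)$, uniformly in $\eta$. The coefficients $c_{ji}(p,\eta)$ of $d_xw_i$ in $\omega(x,\eta)$ equal $\mathbf 1_{i=j}$ at $\eta=\eta_j^0$, so we may also assume that

$$\sum_{i\in F}|c_{ji}(p,\eta)-\mathbf 1_{i=j}|\le\tfrac12,\qquad p\in P,\ \eta\in I_j.\tag{3.5}$$

We restrict $S$ so that $\pi(S)\subset P$ and $\eta_j\in I_j$ for $j\in F$.

*Step 2: the size of $\pi(S)$.* For $\sigma,\tilde\sigma\in S$ and every $j$, condition (3.2) gives

$$g(\tilde x,\eta_j)-g(x,\eta_j)\le0\le g(\tilde x,\tilde\eta_j)-g(x,\tilde\eta_j).\tag{3.6}$$

Given $\kappa>0$, the following estimates hold in a sufficiently small neighborhood of $\sigma^0$, with $C$ independent of $\kappa$.

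- For every $j$, (3.6) and the continuity of $\omega$ give $|\omega_j(\sigma^0)\Delta x|\le\kappa|\Delta x|$.
- For $j\in J_0$, we have $t_j=0$ on $S$ and $dt_j=\theta_j$ at $\sigma^0$. Hence $|\theta_j(\sigma^0)\Delta x|\le\kappa(|\Delta x|+|\Delta\eta_j|)$.
- For $j\notin J$, we have $|\Delta\eta_j|\le C|\Delta x|$. This is clear for a graph cell. For a band it follows from the implicit function theorem applied to $t_j=0$.

Complete the $m+|J_0|$ independent covectors in the first two estimates to a basis by adding covectors $l_1,\dots,l_{d-|J_0|}$. For small $\kappa$ we obtain

$$|\pi(\tilde\sigma)-\pi(\sigma)|\le C'\Big(\sum_i|l_i\Delta x|+\sum_{j\in J_0}|\Delta\eta_j|\Big).$$

Thus $\pi(S)$ is a Lipschitz image of a bounded subset of $\mathbb R^d$. If $d=0$, it is a single point, which settles that case.

*Step 3: flatness of $v$.* Apply Lemma 2.2 to $\pi(S)\subset P$, the map $w$ and the forms (3.4). Let $p,\tilde p$ lie in one piece, with preimages $\sigma,\tilde\sigma\in S$.

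Take first $Q=g(\cdot,\eta)$ with $\eta\in I_j$ and $j\in F$. Uniformly in $\eta$, (2.2) gives

$$g(\tilde x,\eta)-g(x,\eta)=\sum_{i\in F}c_{ji}(\tilde p,\eta)\Delta w_i+o(r^{k-1}+\delta).$$

Use this with $\eta=\eta_j$ and with $\eta=\tilde\eta_j$. By (3.5) and (3.6), $|\Delta w_j|\le\delta/2+o(r^{k-1}+\delta)$ for every $j\in F$. Consequently

$$\delta=o(r^{k-1}),\qquad\delta^2=o(r^k).\tag{3.7}$$

Next take

$$Q:=v+\sum_{j\in F}\lambda_j\,g(\cdot,\eta_j),$$

with $\lambda_j$ and $\eta_j$ frozen at their values at $\sigma$. Since (3.1) forces $\sum_j\lambda_j=1$, the coefficients of $dQ$ are uniformly bounded in $C^1$. At $p$, (3.1) gives $d_xQ=-\sum_{j\notin F}\lambda_j\omega_j$. So the coefficients of $d_xw_i$ and $\theta_j$ vanish at $p$ and are $O(r)$ at $\tilde p$. By (2.2) and (3.7), $\Delta Q=o(r^k)$. By (3.6) and $\lambda_j\ge0$, we have $\Delta v\ge\Delta Q$.

Let $\tilde Q$ be defined in the same way with the data of $\tilde\sigma$. The same coefficients now vanish at $\tilde p$, so $\Delta\tilde Q=o(r^k)$, and (3.6) gives $\Delta v\le\Delta\tilde Q$. Therefore $\Delta v=o(r^k)$. Step 2 and Lemma 2.3 finish the proof. ■

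**Theorem 3.1** *Under Assumptions 2.1 and 2.2, $\mathcal H^{\lceil n/2\rceil/k}(\mathcal E)=0$. In particular, $\mathcal E$ is Lebesgue null if $n\le2k$.*

**Proof.** Since $m+d\le n+1$, we have $\min(m,d)\le\lceil n/2\rceil$. Apply Proposition 3.1 or 3.2 to each of the finitely many sets $S$. ■

It remains to pass from the constraint qualification to convergence. We follow the multiplier argument of [13, Proposition 3.1]. Subgradients are controlled through weak convexity, in the spirit of [5].

**Theorem 3.2** *Let Assumption 2.1 hold and let $\epsilon\notin\mathcal E$. For every $\alpha>0$ there are $C,\beta>0$, independent of $N$, such that*

$$\operatorname{Prob}\{\mathbb D(Z_N(\epsilon),Z^*(\epsilon))\ge\alpha\}\le Ce^{-\beta N}.\tag{3.8}$$

*If also Assumption 2.2 holds with $n\le2k$, this conclusion holds for almost every $\epsilon$.*

**Proof.** Let $U$ be a compact convex neighborhood of $Z_0$, and put

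$$e_N:=\sup_{U\times[a,b]}|f_N-f|+\sup_U|h_N-h|.$$

There is a constant $L$, independent of $\eta$ and of the sample, such that $f_N(\cdot,\eta)+\frac L2|\cdot|^2$ is convex on $U$. For $z\in Z_0$, $\zeta\in\partial_zf_N(z,\eta)$ and small $u$, it follows that

$$\zeta^Tu\le f_N(z+u,\eta)-f_N(z,\eta)+\tfrac L2|u|^2\le\nabla_zf(z,\eta)^Tu+2e_N+o(|u|),$$

uniformly in $(z,\eta)$. Thus $\partial_zf_N\to\nabla_zf$ uniformly on $Z_0\times[a,b]$ as $e_N\to0$. The same argument applies to $\nabla h_N$.

We claim that $\mathbb D(Z_N(\epsilon),Z^*(\epsilon))<\alpha$ whenever $e_N$ is below some constant $e_*>0$. Otherwise there are samples whose errors tend to zero, with KKT pairs $(z_i,\mu_i)$ such that $d(z_i,Z^*(\epsilon))\ge\alpha/2$. Divide the stationarity and complementarity conditions by $1+\|\mu_i\|$, and pass to a subsequence along which the points converge and the normalized measures converge weakly. The limit $(z,\mu)$ satisfies (2.1) with $\lambda_0\nabla h$ in place of $\nabla h$, where $\lambda_0\ge0$ and $\lambda_0+\|\mu\|=1$. If $\lambda_0=0$, then $\epsilon\in\mathcal E$. If $\lambda_0>0$, then $z\in Z^*(\epsilon)$. Both are contradictions.

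The integrands are bounded and uniformly Lipschitz on $U\times[a,b]$. Hoeffding's inequality on a finite net gives $\operatorname{Prob}\{e_N\ge e_*\}\le Ce^{-\beta N}$. The last assertion follows from Theorem 3.1. ■

## 4 Failure of convergence at every small tolerance

We now show that the restriction $n\le2k$ is necessary for convergence itself, and hence also for the constraint qualification.

**Theorem 4.1** *Let $k\ge2$, $n\ge2k+1$ and $\gamma\in(0,1)$. There is a problem satisfying Assumptions 2.1 and 2.2 in which $\xi$ is uniform on $[0,1]$, $H$ is linear and deterministic, $G$ is a polynomial with $\partial_\xi G\ge1$ on $Z_0\times[0,1]$, and $Y(\xi)$ has a $C^{k-2,\gamma}$ density near $[a,b]$. For this problem there are $\epsilon_0,\alpha,p_0>0$ such that the following hold for every $\epsilon\in(0,\epsilon_0)$.*

*(i) Problem (1.1) has a Slater point, and $Z^*(\epsilon)\ne\emptyset$.*

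*(ii) Let $\mathcal A_N$ be the event that (1.2) has a local minimizer $z_N\in Z_N(\epsilon)$ with $d(z_N,Z^*(\epsilon))\ge\alpha$. Then $\liminf_N\operatorname{Prob}(\mathcal A_N)\ge p_0$, and w.p.1 $\mathcal A_N$ occurs infinitely often.*

By Theorem 3.2, this forces $(0,\epsilon_0)\subset\mathcal E$.

Put $m:=k+1$. It suffices to treat $n=2m-1$, since variables that appear in no function may be added.

The construction makes $m$ thresholds active at once. Each contributes a Cantor set of critical values, and the sums of these values fill an interval. Adding Cantor staircases is a classical way to produce examples of Whitney's type [16, 8]. Here the staircases must all be carried by one scalar benchmark, and the sampling error must turn them into local minimizers at a prescribed tolerance.

### 4.1 The construction

**The profit.** Fix $0<x_1^0<\dots<x_m^0<1$. For $x$ near $x^0$, let $E_j(x,\cdot)$ be the Hermite polynomial of degree at most $2m$ with

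$$E_j(x,0)=0,\qquad E_j(x,x_i)=\mathbf 1_{i=j},\qquad\partial_tE_j(x,x_i)=0,\qquad i=1,\dots,m.$$

The coefficients of the $E_j$ are rational in $x$, with a common denominator $q(x)$ such that $q(x^0)\ne0$.

Let $U_0:=\{u\in\mathbb R^m:\sum u_j=0\}$. The decision is $z=(x,y)\in\mathbb R^m\times U_0\cong\mathbb R^{2m-1}$. Put $u:=q(x)y$ and

$$\Psi(z,t):=\sum_ju_jE_j(x,t)-t\prod_j(t-x_j)^2.$$

This is a polynomial in $(z,t)$, and

$$\Psi(z,0)=0,\qquad\Psi(z,x_j)=u_j,\qquad\Psi_t(z,x_j)=0.\tag{4.1}$$

Near $z^0:=(x^0,0)$ we use $(x,u)$ as coordinates, with the maximum norm. In these coordinates let $\mathcal T:=\sum_i\partial/\partial x_i$.

Direct computation gives $\kappa_j:=-\Psi_{tt}(z^0,x_j^0)>0$ and $\Psi_{tt}(z^0,0)>0$. Differentiating (4.1) along $\mathcal T$ gives $(\mathcal T\Psi)(z,x_j)=0$ and $(\mathcal T\Psi)_t(z^0,x_j^0)=\kappa_j$.

By continuity, we can choose open intervals $I_j\ni x_j^0$ with disjoint closures in $(0,1)$, then a closed Euclidean ball $Z_0$ in the variables $(x,y)$ centered at $z^0$, and constants $\kappa_0,t_0>0$, with the following properties. With $I:=\bigcup I_j$, we have $t_0<\inf I$. For $z\in Z_0$, we have $q(x)\ne0$, $x_j\in I_j$, and

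$$\begin{gathered}\Psi_{tt}\le-2\kappa_0\ \text{ and }\ (\mathcal T\Psi)_t>0\quad\text{on }I,\\ \Psi\le-\kappa_0t\quad\text{on }[0,1]\setminus I,\qquad\Psi_{tt}>0\quad\text{on }[0,t_0].\end{gathered}\tag{4.2}$$

For small $R>0$, the set $Z_1:=\{|x-x^0|\le R,\ |u|\le R\}$ lies in the interior of $Z_0$.

**The benchmark.** For an integer $\nu$, put $M:=20\nu$, $\rho:=1/(3M)$ and $\vartheta:=\nu^{-m}$. Since $m>k+\gamma$, we can fix $\nu$ so large that

$$\vartheta<\rho^{k+\gamma},\qquad M\vartheta\le0.1.\tag{4.3}$$

We define nested *blocks* in each $I_j$. The block of level $0$ is $[x_j^0,x_j^0+R]$. The first third of each block is divided into $M$ equal blocks of the next level, called its children. Blocks of level $\ell$ have length $L_\ell:=R\rho^\ell$. For a small amplitude $a_0>0$, put

$$s_{\ell,j}:=a_0\,\nu^{-(m\ell+j)}.$$

Let $\chi\ge0$ be a $C^\infty$ function supported in $(2/3,1)$, with integral $1-M\vartheta$. Define $c$ on $I_j$ by $c(x_j^0)=0$ and

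$$c'(t):=\sum_{\ell\ge0}\ \sum_{t'}\frac{s_{\ell,j}}{L_\ell}\,\chi\Big(\frac{t-t'}{L_\ell}\Big),$$

where $t'$ runs over the left endpoints of the blocks of level $\ell$ in $I_j$.

The term of level $\ell$ has $C^{k-1,\gamma}$ norm $O((\vartheta\rho^{-k-\gamma})^\ell)$, so $c\in C^{k,\gamma}$ by (4.3). The function $c$ is nondecreasing on $I_j$. Across a block of level $\ell$ it rises by $s_{\ell,j}$. It is constant on the middle third of the block and rises by at least $0.9s_{\ell,j}$ on the last third.

Extend $c$ to $[0,1]$ as $a_0$ times a fixed $C^{k,\gamma}$ function that vanishes on $[0,t_0]$. Put $\Phi(z,t):=c(t)+\Psi(z,t)$.

**The constants.** For a bounded measurable function $D$ on $[0,1]$, let

$$W[D](z,t):=-\int_0^t\Phi_{tt}(z,s)D(s)\,ds,\qquad V[D](z):=\sum_jW[D](z,x_j).$$

The function $V[D]$ is Lipschitz. Almost everywhere, its derivative in $x_i$ is $-\Phi_{tt}(z,x_i)D(x_i)+O(\|D\|_1)$, and its derivative in $u$ is $O(\|D\|_1)$. The implied constants depend only on $\Psi$ and $Z_0$.

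Choose a continuous function $\phi$ of small $L^1$ norm, with $\phi(0)=\phi(1)=0$ and $\phi(x_j^0)=-1/\kappa_j$. Then choose $\kappa_*>0$ and $R$ small, and finally $a_0$ small. In this way we ensure that

$$\|D-\phi\|_\infty\le\kappa_*\ \Longrightarrow\ V[D]+\sum_jx_j\ \text{ is }0.01\text{-Lipschitz on }Z_1.\tag{4.4}$$

Decreasing $a_0$ further, we also have $|c|\le R/8$, $|c'|\le1/4$, and

$$\Phi_{tt}\le-\kappa_0\ \text{ on }Z_0\times I,\qquad\Phi\le0\ \text{ on }Z_0\times([0,1]\setminus I).\tag{4.5}$$

The data of the problem are

$$H(z,\xi):=\sum_jx_j,\qquad G(z,\xi):=K\xi-\Psi_t(z,\xi),\qquad Y(\xi):=K\xi+c'(\xi),$$

and $[a,b]:=[Y(\inf I),Y(\sup I)]$. Here $K$ is so large that $Y'\ge1$ and $\partial_\xi G\ge1$ for $\xi\in[0,1]$ and $z$ near $Z_0$.

Near $[a,b]$, the density of $Y(\xi)$ is $(Y^{-1})'\in C^{k-2,\gamma}$. Moreover $A(z,\eta)=\int_0^t(\eta-G(z,s))\,ds$, where $t=\operatorname{Prob}\{G(z,\xi)\le\eta\}$. Hence $A$ is semialgebraic and $C^1$, and Assumptions 2.1 and 2.2 hold.

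### 4.2 True problem

We use an elementary case of the duality between shortfall functions and Lorenz curves [12]. Note that $\Phi(z,t)=\int_0^t(Y(s)-G(z,s))\,ds$. Since $Y$ and $G(z,\cdot)$ are increasing, each shortfall is the maximum over $t$ of the corresponding integral over $[0,t]$. Therefore

$$\begin{aligned}&\Phi(z,t)\le f(z,Y(t))&&\text{for all }t\in[0,1],\\ &f(z,\eta)\le\Phi(z,t)&&\text{for }t=\operatorname{Prob}\{G(z,\xi)\le\eta\}.\end{aligned}\tag{4.6}$$

By (4.5) and (4.6), a point $z\in Z_0$ is feasible at a tolerance $\epsilon>0$ if and only if $\Phi(z,\cdot)\le\epsilon$ on $[0,1]$.

**Proposition 4.1** *For every $\epsilon>0$, problem (1.1) has a Slater point, and $Z^*(\epsilon)$ is a nonempty subset of the boundary of $Z_0$.*

**Proof.** The minimizer $\bar z$ of $h$ over the ball $Z_0$ has $u=0$ and $x_j<x_j^0$ for all $j$. Thus $\Phi(\bar z,x_j)=\Phi_t(\bar z,x_j)=0$, and (4.5) gives $\Phi(\bar z,\cdot)\le0$. By (4.6), $\bar z$ is a Slater point. It is stationary with $\mu=0$.

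Now let $z$ be feasible and let $\eta$ be active. The corresponding $t$ in (4.6) maximizes $\Phi(z,\cdot)$ with value $\epsilon>0$. Hence $t\in I_j$ for some $j$, and $\Psi_t(z,t)=-c'(t)\le0$. By (4.1) and (4.2), $t\ge x_j$, and so

$$\mathcal Tf(z,\eta)=(\mathcal T\Psi)(z,t)\ge(\mathcal T\Psi)(z,x_j)=0.$$

Since $\mathcal Th=m>0$, condition (2.1) cannot hold in the interior of $Z_0$. ■

### 4.3 SAA problem

Let $F_N$ be the empirical distribution function, and put $D_N(t):=F_N(t)-t$. The numbers $\tau_\ell:=0.9\,s_{\ell,m}/L_\ell$ decrease geometrically with ratio $\vartheta/\rho$. For large $N$, choose $\ell=\ell(N)$ with $\sqrt N\tau_\ell\in[1,\rho/\vartheta)$. Write $\tau:=\tau_\ell$ and $L:=L_\ell$. Since $\vartheta<\rho^2$, we have $\tau=o(L)$. Define

$$\Omega_N:=\{\|D_N-\tau\phi\|_\infty\le\kappa_*\tau\}.$$

**Lemma 4.1** *We have $p_0:=\liminf_N\operatorname{Prob}(\Omega_N)>0$, and w.p.1 $\Omega_N$ occurs infinitely often.*

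**Proof.** Take a subsequence that attains the lower limit and along which $\sqrt N\tau\to t_*\ge1$. By Donsker's theorem,

$$p_0\ge\operatorname{Prob}\{\|\mathbb B-t_*\phi\|_\infty<\kappa_*/2\},$$

where $\mathbb B$ is a Brownian bridge. This is positive, because the support of $\mathbb B$ consists of all continuous functions vanishing at $0$ and $1$.

The event $\limsup_N\Omega_N$ has probability at least $p_0$ and is invariant under finite permutations of the sample. By the Hewitt–Savage law, its probability is one. ■

The next lemma is deterministic. It says that a tilted sum of staircases has a well at every prescribed height.

**Lemma 4.2** *Let $0<\epsilon<\epsilon_0:=s_{0,m}/m$. Let $\Gamma=\Gamma_N$ be functions on $\{|x-x^0|\le R\}$ such that $\Gamma(x^0)=O(\tau)$ and $\Gamma(x)-\sum_j(c(x_j)-\tau x_j)$ is $0.01\tau$-Lipschitz. For large $N$, there is a box $\mathcal B$ in this set on which $c'(x_j)=O(\tau)$ and $\Gamma=m\epsilon+O(\tau L)$, and such that*

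$$\min_{\mathcal B}\Gamma\le m\epsilon-0.09\tau L,\qquad\min_{\partial\mathcal B}\Gamma\ge m\epsilon+0.09\tau L.\tag{4.7}$$

**Proof.** For a block of level $\ell$ in $I_j$ with left endpoint $t'$, put

$$\psi_j(s):=c(t'+s)-c(t')-\tau s,\qquad L/3\le s\le L.$$

This function does not depend on the block. It falls by $\tau L/3$ between $L/3$ and $2L/3$, and

$$\psi_j(L)-\psi_j(2L/3)\ge0.9s_{\ell,m}-\tau L/3=2\tau L/3.$$

So both of its endpoint values exceed its minimum by at least $\tau L/3$. Put

$$\psi_*:=\sum_j\min\psi_j=O(\tau L),\qquad T:=m\epsilon-\psi_*-0.1\tau L.$$

For large $N$, we have $0\le T-\Gamma(x^0)<s_{0,m}$.

Starting from $x=x^0$, we process the pairs $(i,j)$, $1\le i\le\ell$, $1\le j\le m$, in lexicographic order. We maintain the following property. Before step $(i,j)$, the coordinate $x_j$ is the left endpoint of a block of level $i-1$, and $0\le T-\Gamma(x)<\nu s_{i,j}$.

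Because $\vartheta<\rho$, we have $\tau L_i\le0.9s_{i,j}$. Moving $x_j$ from the left endpoint of one child to that of the next therefore increases $\Gamma$ by an amount in

$$[\,s_{i,j}-1.01\tau L_i,\ s_{i,j}-0.99\tau L_i\,]\subset[\,0.09s_{i,j},\ s_{i,j}\,].$$

Since $0.09(M-1)\ge\nu$, we would have $\Gamma>T$ at the last child. Move $x_j$ to the last child at which $\Gamma\le T$. The new remainder $T-\Gamma(x)$ is less than one increment, hence less than $s_{i,j}$. This is the property needed for the next step.

In the final step $(\ell,m)$, the increments are at most $(1/0.9-0.99)\tau L<\tau L/8$. We thus reach a point $\hat x$ whose coordinates are left endpoints of blocks of level $\ell$, with

$$T-\tau L/8<\Gamma(\hat x)\le T.$$

Let $\mathcal B:=\prod_j[\hat x_j+L/3,\ \hat x_j+L]$. On $\mathcal B$, the function $\Gamma(x)$ differs from $\Gamma(\hat x)+\sum_j\psi_j(x_j-\hat x_j)$ by at most $0.01\tau L$. This gives $\Gamma=m\epsilon+O(\tau L)$ and (4.7), since $1/3-0.1-1/8-0.01>0.09$. Finally, $c'(x_j)=O(s_{\ell,j}/L)=O(\tau)$ on $\mathcal B$. ■

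**Proposition 4.2** *Let $0<\epsilon<\epsilon_0$ and let $N$ be large. Almost surely on $\Omega_N$, problem (1.2) has a local minimizer in $Z_1\cap Z_N(\epsilon)$.*

**Proof.** All estimates below are uniform on $\Omega_N$. We may assume that the sample points are distinct and nonzero.

*Step 1: the sampled constraint.* Let $\Phi_N(z,t):=\int_{[0,t]}\Phi_t(z,s)\,dF_N(s)$ and $W_N:=W[D_N]$. Integration by parts gives

$$\Phi_N=\Phi+\Phi_tD_N+W_N.$$

Both the size of $W_N$ and its Lipschitz constant in $(z,t)$ are $O(\tau)$. By (4.5), $\Phi_N(z,t)\le O(\tau)<\epsilon$ for $t\notin I$.

The inequalities (4.6) also hold for $f_N$ and $\Phi_N$, with the same values of $t$. So $z\in Z_0$ is feasible for (1.2) if and only if $\Phi_N(z,\cdot)\le\epsilon$ on $I$, or equivalently on $[0,1]$.

Put $\varphi_j(z):=u_j+c(x_j)+W_N(z,x_j)$. For $t=x_j+s\in I_j$, (4.1) and (4.5) give

$$\Phi_N(z,t)\le\varphi_j(z)+c'(x_j)s-\tfrac12\kappa_0s^2+O\big(\tau|s|+\tau|c'(x_j)|\big).$$

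Also $\Phi_N(z,x_j)=\varphi_j(z)+O(\tau|c'(x_j)|)$. Hence

$$\sup_{t\in I_j}\Phi_N(z,t)=\varphi_j(z)+O\big(\tau^2+c'(x_j)^2\big).\tag{4.8}$$

*Step 2: an isolated part of the feasible set.* Fix $x$ with $|x-x^0|\le R$. The equations $\varphi_1=\dots=\varphi_m$ say that $u$ is the orthogonal projection onto $U_0$ of the vector $-(c(x_j)+W_N(z,x_j))_j$. For large $N$, this is the fixed point equation of a contraction from $\{|u|\le R\}$ into $\{|u|\le R/2\}$. Its solution $u_N(x)$ is $1$-Lipschitz, since $|c'|\le1/4$. Define

$$\Gamma(x):=\sum_j\varphi_j(x,u_N(x))=\sum_jc(x_j)+V[D_N](x,u_N(x)).$$

Every $u'\in U_0$ satisfies $\max_ju'_j\ge|u'|/(m-1)$. Since $W_N$ is $O(\tau)$-Lipschitz, for large $N$ we have on $Z_1$

$$\max_j\varphi_j(x,u)\ge\frac{\Gamma(x)+|u-u_N(x)|}{m},\tag{4.9}$$

with equality at $u=u_N(x)$.

By (4.4) with $D=D_N/\tau$, Lemma 4.2 applies to $\Gamma$. Let $\mathcal O:=\mathcal B\times\{|u|\le R\}\subset Z_1$. On $\mathcal O$, the error in (4.8) is $O(\tau^2)=o(\tau L)$. By (4.7) and (4.9), $\mathcal O$ contains a feasible point, and its points with $x\in\partial\mathcal B$ are infeasible. Its points with $|u|=R$ are also infeasible, because there $|u-u_N(x)|\ge R/2$.

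A minimizer $z_N$ of $h$ over the feasible part of $\mathcal O$ is therefore interior to $\mathcal O$. It is a local minimizer of (1.2).

*Step 3: existence of multipliers.* Let $\xi_{(1)}<\dots<\xi_{(N)}$ be the ordered sample. The feasible set is described by the polynomial constraints

$$g_i(z):=\Phi_N(z,\xi_{(i)})\le\epsilon,\qquad i=1,\dots,N.$$

On $\Omega_N$ we have $s:=\xi_{(1)}<t_0$ for large $N$. Conditionally on the other order statistics, $s$ has a density. For $s<t_0$, it enters every $g_i$ only through the term $\Psi_t(z,s)/N$.

For a nonempty index set $J$, consider $\Lambda(z,\lambda,s):=\sum_{i\in J}\lambda_ig_i(z)$ on

$$\operatorname{int}Z_0\times\Big\{\lambda\in\mathbb R^J:\sum\lambda_i=1\Big\}\times(0,t_0).$$

By (4.2), $\partial_s\Lambda>0$, so $\{\Lambda=\epsilon\}$ is a $C^\infty$ manifold. Apply Sard's theorem to its projection onto $s$. For almost every $s$ and every $J$, the number $\epsilon$ is a regular value of $\Lambda(\cdot,\cdot,s)$.

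A vanishing convex combination of active gradients would be a critical point of $\Lambda(\cdot,\cdot,s)$ with value $\epsilon$, with $J$ the active set. Hence, almost surely, the Fritz John conditions at $z_N$ give

$$\nabla h(z_N)+\sum_{i\text{ active}}\mu_i\nabla g_i(z_N)=0,\qquad\mu_i\ge0.$$

For active $i$ we have $\xi_{(i)}\in I$, so $\eta_i:=Y(\xi_{(i)})\in[a,b]$. By the sampled form of (4.6), $g_i\le f_N(\cdot,\eta_i)$, and both sides equal $\epsilon$ at $z_N$. Thus $\nabla g_i(z_N)\in\partial_zf_N(z_N,\eta_i)$. The measure with masses $\mu_i$ at the points $\eta_i$ shows that $z_N\in Z_N(\epsilon)$. ■

**Proof of Theorem 4.1.** Let $\alpha$ be the distance from $Z_1$ to the boundary of $Z_0$. Part (i) follows from Proposition 4.1. Part (ii) follows from Propositions 4.1 and 4.2 and Lemma 4.1. ■

## 5 Concluding remarks

Within the class given by Assumptions 2.1 and 2.2, convergence of SAA stationary points at almost every tolerance is guaranteed if and only if $n\le2k$. The threshold reflects the number $m$ of atoms of an abnormal multiplier. The exceptional tolerances are controlled both by the $m$ active thresholds and by the at most $n+1-m$ directions left to the decision. The worst case occurs when these two numbers balance.

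The example does not contradict [13]. By the argument of Theorem 3.2, the multipliers of its spurious stationary points tend to infinity. It shows that the boundedness hypothesis of [13] cannot be replaced by a Slater condition together with a generic tolerance. It also separates stationary points from optimal solutions. The point $\bar z$ of Proposition 4.1 solves the SAA problem whenever $e_N<\epsilon$, an event whose probability tends to one exponentially fast.

The positive results use the definability of $A$, and their constants depend on $\epsilon$. They do not cover benchmarks whose density is discontinuous on $[a,b]$. When $n=2k+1$ or $n=2k+2$, densities of class $C^{k-1}$ suffice and densities of class $C^{k-2,\gamma}$, $\gamma<1$, do not. We have not treated the endpoint class $C^{k-2,1}$.
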